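# Fed-CBS Doubles Its Exponent: The True Sampling Law of Class-Balanced Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, only a cohort of clients trains in each round, and a cohort with skewed labels can slow training down. Fed-CBS (Zhang et al., 2023) builds the cohort one client at a time, favoring a small Quadratic Class-Imbalance Degree (QCID). It was analyzed as a sampler for the Gibbs law proportional to $\mathrm{QCID}^{-\beta}$, but that analysis omits the normalization performed at each step. We ask which law it really samples, and find the Gibbs law with *twice* the exponent. Take $B$ classes, a class-balanced pool, and a cohort size $M\to\infty$, possibly a constant fraction of the pool. If $\beta<(B-2)/4$, the selected set approaches the law proportional to $\mathrm{QCID}^{-2\beta}$ in total variation. This threshold is sharp. For every $\beta$, the expected QCID still has the order predicted by the doubled law. It falls from $1/M$ to $1/M^2$ as $\beta$ crosses the interval from $(B-1)/4$ to $(B+1)/4$.

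## 1. Introduction

A federated learning server usually cannot contact all its clients in every round. When clients hold different label distributions, the pooled data of a uniformly chosen cohort can be far from class-balanced. Zhang et al. (2023) identify this as a cause of poor accuracy. They measure it by QCID and give a convergence bound in which the selection rule enters through $\mathbb E[\mathrm{QCID}]$.

Their mechanism, Fed-CBS, adds clients one at a time. Each candidate is weighted by an inverse power of the QCID that would result from adding it. The weights are arranged to telescope, and the cohort is claimed to have probability proportional to $\mathrm{QCID}^{-\beta}$, where $\beta$ is the last exponent. The class-imbalance reduction theorem is then proved for this Gibbs law.

However, each step also divides by a normalizing constant. That constant depends on the earlier choices and does not telescope. It is therefore unclear what Fed-CBS samples, and how balanced its cohorts are. We answer both questions for large cohorts, balanced pools and bounded exponents. Our contributions are as follows.

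- We prove that the cohort is asymptotically indistinguishable from a Gibbs sample with exponent $2\beta$ when $\beta<(B-2)/4$ (Theorem 4.4). In this range, halving the exponents gives the intended law at no extra cost.
- We show that the threshold cannot be improved. Above it, Fed-CBS over-selects individually balanced clients strongly enough to be told apart from the Gibbs law of every fixed exponent (Theorem 4.5).
- We find the order of $\mathbb E[\mathrm{QCID}]$ for every $\beta$, including the logarithmic factors at two critical points (Theorem 4.6). It can be smaller than the intended law predicts by a factor of order $M$.

## 2. Preliminary and Related Work

The **pool** is the set of $N$ available clients. The **cohort** is the unordered set of $M$ selected clients. Its **QCID** is the squared Euclidean distance between its pooled label distribution and the uniform distribution.

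### 2.1 Pitfall of Stepwise Normalization

The discrepancy is already visible in Figure 3 of Zhang et al. (2023). There, three clients are chosen from four, with label counts
$$[5,5,5,5,5,5],\quad[6,6,6,6,6,0],\quad[0,0,0,10,10,10],\quad[10,10,10,0,0,0].$$
Use their exponents $\beta_m=m$, and let their floor of $10^{-20}$ on QCID tend to zero. Client 1 is picked first. Clients 2, 3 and 4 then have odds $25:1:1$. After $\{1,2\}$, clients 3 and 4 have odds $8:1$. The other two branches end in $\{1,3,4\}$.

| Cohort | $8100\cdot\mathrm{QCID}$ | Uniform | Gibbs law | Fed-CBS |
|---|---|---|---|---|
| $\{1,3,4\}$ | 0 | 1/4 | 1 | 2/27 |
| $\{2,3,4\}$ | 30 | 1/4 | 0 | 0 |
| $\{1,2,3\}$ | 120 | 1/4 | 0 | 200/243 |
| $\{1,2,4\}$ | 240 | 1/4 | 0 | 25/243 |

The mean of the second column is $97.5$ under uniform sampling and about $123.5$ under Fed-CBS. So the reduction theorem for the Gibbs law does not transfer to the algorithm at every finite size.

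### 2.2 Related Work

The squaring of a locally normalized weight is a known equilibrium effect. A Markov chain that tilts a symmetric kernel by a weight $w$ has an invariant density close to $w^2$ when its steps are small (Barnett & Moorcroft, 2008; Zanella, 2020). This is the closest earlier idea. Those results use reversibility and describe a stationary position. Fed-CBS has no stationary state, and we compare laws of whole subsets at a finite horizon.

Sequential balancing has also been studied through biased-coin designs (Smith, 1984). McNulty & Raban (2026) prove optimal balance rates and an Ornstein–Uhlenbeck limit for a sampler with exponential weights. Fang & Ma (2026) study how adaptive randomization can shift covariates that it does not balance. Theorem 4.5 locates the onset of such a shift for Fed-CBS.

The imbalance of Fed-CBS is a walk with drift of order $1/|x|$. The Lyapunov method and the Bessel limit for such walks are due to Lamperti (1960; 1962). See Alexander (2011) and Hryniv et al. (2013) for excursion estimates, and Georgiou et al. (2019) for angular limits in a zero-drift model. Our radial estimates adapt these methods. We prove them directly, since our walk depletes its pool and has a changing covariance. To our knowledge, the identification of the cohort's law and its sharp threshold are new.

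## 3. Methodology

### 3.1 Class-Imbalance as a Walk

Client $n$ has dataset size $q_n$ and label distribution $\alpha_n$. Rescale sizes so that $q_n\le1$, and put
$$v_n=q_n\left(\alpha_n-\tfrac1B\mathbf 1\right),\qquad X(\mathcal M)=\sum_{n\in\mathcal M}v_n,\qquad Q(\mathcal M)=\sum_{n\in\mathcal M}q_n .$$
The $v_n$ have norm at most one. They lie in the sum-zero subspace, which we identify with $\mathbb R^d$, where $d=B-1$. Then $\mathrm{QCID}=|X|^2/Q^2$.

To avoid division by zero, fix $a>0$ and use $\mathrm{QCID}_a=(|X|\vee a)^2/Q^2$ in the weights. Zhang et al. put a constant floor on QCID itself. We put it on $|X|$, because a constant floor on QCID would eventually switch the mechanism off as $M\to\infty$.

### 3.2 Two Sampling Laws

The **Gibbs law** on $M$-subsets is $\mathsf G_\gamma(\mathcal M)\propto\mathrm{QCID}_a(\mathcal M)^{-\gamma}$. Thus $\mathsf G_0$ is uniform.

**Fed-CBS** picks a first client $C_1$. Given $\mathcal M_m=\{C_1,\dots,C_m\}$, it picks the next client by
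$$\Pr(C_{m+1}=i\mid C_1,\dots,C_m)\ \propto\ \mathrm{QCID}_a(\mathcal M_m\cup\{i\})^{-\beta_{m+1}},\qquad i\notin\mathcal M_m .$$
The other factors in the original definition do not depend on $i$ and cancel. When $\beta_m\uparrow\beta$, we write $\mathsf P_\beta$ for the law of $\mathcal M_M$.

### 3.3 Why the Exponent Doubles

The following heuristic guides the proofs. Let $\Sigma$ be the covariance of the pool and $w(x)=|x|^{-2\beta}$. The walk has drift about $\Sigma\nabla\log w$, so its limiting generator is $\frac12w^{-2}\operatorname{div}(w^2\Sigma\nabla)$. Because $w$ is homogeneous, $w^2$ times a spreading Gaussian solves the forward equation at every time. The whitened radius is a Bessel process of dimension
$$\delta=d-4\beta .$$

Away from the origin, the selection bias is almost linear in $v_i$, so it acts only through $X$. Near the origin, it also reacts to other features of the clients. For $0<\delta<2$, the walk spends about $M^{1-\delta/2}$ steps there. Sampling noise of size $\sqrt M$ hides these steps exactly when $\delta>1$.

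## 4. Convergence Analysis

Fix $B\ge3$, $\beta>0$ and $a>0$. We consider a sequence of pools indexed by $M\to\infty$.

**Assumption 4.1 (Cohort Size).** $M/N\to\rho\in[0,1)$.

**Assumption 4.2 (Balanced Pool).** The sizes $q_n$ are bounded below by a positive constant. Moreover, $|N^{-1}\sum_nv_n|=O(M^{-2/3})$, and $N^{-1}\sum_nv_nv_n^\top$ tends to a positive definite matrix $\Sigma$.

**Assumption 4.3 (Bounded Schedule).** The exponents are positive and nondecreasing, with $0\le\beta-\beta_m=O(m^{-1/2})$. Each client is picked first with probability within a constant factor of $1/N$.

No symmetry, isotropy or lattice structure is required. The condition on the first pick allows the exploration bonus of Fed-CBS in any fixed communication round.

**Theorem 4.4 (Exponent Doubling).** *Under Assumptions 4.1 to 4.3, if $\beta<(B-2)/4$, then*
$$d_{\rm TV}(\mathsf P_\beta,\mathsf G_{2\beta})\to0 .$$

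The theorem concerns the selected set itself. It therefore transfers the limiting distribution of any statistic of the cohort, such as its aggregated gradient, from one law to the other.

**Theorem 4.5 (Sharp Threshold).** *Under the same assumptions, suppose the fraction of clients with $v_n=0$ tends to a positive limit.*

1. *If $\beta=(B-2)/4$, then $\liminf d_{\rm TV}(\mathsf P_\beta,\mathsf G_{2\beta})>0$.*
2. *If $\beta>(B-2)/4$, then $d_{\rm TV}(\mathsf P_\beta,\mathsf G_\gamma)\to1$ for every fixed $\gamma\ge0$.*

For the imbalance alone, doubling survives beyond this threshold.

**Theorem 4.6 (Class-Imbalance Rates).** *Under Assumptions 4.1 to 4.3, the following hold for both $\mathsf P_\beta$ and $\mathsf G_{2\beta}$, with $\delta=B-1-4\beta$.*

1. *If $\delta>0$, then $X/\sqrt M$ converges in distribution, with all moments, to the density*
$$\pi(x)\propto|x|^{-4\beta}\exp\left(-\frac{x^\top\Sigma^{-1}x}{2(1-\rho)}\right).$$
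2. *For every $\beta>0$,*
$$\mathbb E[\mathrm{QCID}]\asymp\begin{cases}M^{-1},&\delta>0,\\ (M\log M)^{-1},&\delta=0,\\ M^{-1+\delta/2},&-2<\delta<0,\\ M^{-2}\log M,&\delta=-2,\\ M^{-2},&\delta<-2.\end{cases}$$

Uniform sampling has order $M^{-1}$. For equal sizes, Theorem 4.6 therefore restores class-imbalance reduction for large cohorts. The gain is a constant factor when $\delta>0$, and it is unbounded otherwise.

The experiments of Zhang et al. use the unbounded schedule $\beta_m=m$. For such schedules, a standard drift argument gives an upper bound.

**Proposition 4.7 (Linear Schedules).** *Under Assumptions 4.1 and 4.2, suppose all sizes are equal, $\rho<\lambda_{\min}(\Sigma)$, and $\beta_m\ge c_0m$ for some $c_0>0$. Then $\mathbb E[\mathrm{QCID}]=O(M^{-2})$.*

All proofs are in the Appendix.

## 5. Examples

**One-class clients.** Let clients have equal sizes and hold one class each, with equally many clients per class. Then $\Sigma=I/B$. For $4\beta<B-1$, Theorem 4.6 gives
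$$\frac{BM}{1-\rho}\,\mathrm{QCID}\ \Rightarrow\ \chi^2_{B-1-4\beta}.$$
Uniform sampling gives $B-1$ degrees of freedom, and the intended law $\mathsf G_\beta$ gives $B-1-2\beta$.

**Ten classes.** For $B=10$, the whole cohort follows the doubled law when $\beta<2$. The expected QCID has order $1/M$ for $\beta<2.25$ and order $1/M^2$ for $\beta>2.75$. For the intended law, these two transitions occur at $4.5$ and $5.5$. At $\beta=3$ with one-class clients, the intended law improves on uniform sampling by a factor of 3. Fed-CBS improves on it by a factor of order $M$.

## 6. Conclusion

Stepwise normalization doubles the exponent of Fed-CBS. This describes the whole cohort below a sharp threshold, and the order of its expected imbalance at every exponent. The results are asymptotic, with $B$ fixed. We have not identified the sampling law for substantially imbalanced pools or for unbounded schedules.

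# Appendix

## A. Basic Estimates

Throughout, $M$ is large, all times are at most $M$, and $c,C$ are positive constants independent of $M$ and of time. We write $\mathbb E_m$ and $\Pr_m$ for conditioning on the first $m$ picks, $\Delta$ for a forward difference, and $\langle\cdot\rangle_m$ for the average over the $N-m$ unselected clients. Put $\theta=2-\delta$ and
$$X_m=X(\mathcal M_m),\qquad x_m=X_m/\sqrt M,\qquad r_m=1+|X_m|\le m+1,$$
$$\Sigma_m=\langle vv^\top\rangle_m,\qquad \mu_m=\langle v\rangle_m=-\frac{X_m}{N-m}+O(M^{-2/3}).$$
Let $\ell_m(i)=(N-m)\Pr_m(C_{m+1}=i)$ be the density of the next pick relative to a uniform pick.

We use two classical facts about a uniform sample of $n$ out of $N'$ vectors of norm at most one, drawn without replacement.

- **Central limit theorem** (Hájek, 1960). Suppose $n,N'-n\to\infty$ and the population covariance tends to $\Gamma\succ0$. Then the centered sum, divided by $\sqrt{n(1-n/N')}$, tends to $\mathcal N(0,\Gamma)$.
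- **Tail bound** (Hoeffding, 1963). Each coordinate of the centered sum exceeds $y>0$ with probability at most $e^{-y^2/(2n)}$.

### A.1 One Step of Fed-CBS

**Lemma A.1.** *There is $K$ with $K^{-1}\le\ell_m\le K$. With $b_m=-2\beta X_m/r_m^2$,*
$$\ell_m(i)=1+b_m\cdot v_i+O\big(r_m^{-2}+(m+1)^{-1}\big).\tag{1}$$
*In particular, $|\ell_m-1|\le C/r_m$. If $f$ is smooth off the origin and positively homogeneous of degree $p>0$, then*
$$\mathbb E_m\Delta f(X_m)=\mathbf 1_{|X_m|>2}\,\mathcal L_{\Sigma_m}f(X_m)-\frac{pf(X_m)}{N-m}+O\Big(r_m^{p-3}+\big(\tfrac1{m+1}+M^{-2/3}\big)r_m^{p-1}\Big),\tag{2}$$
*where $\mathcal L_\Sigma f=\frac12\operatorname{tr}(\Sigma\nabla^2f)-2\beta|x|^{-2}x^\top\Sigma\nabla f$.*

*Proof.* The weights of any two candidates have bounded ratio. This gives $K$, and it gives (1) and (2) when $r_m$ is bounded.

For large $r_m$, the log-weight of $i$ is a constant plus
$$-2\beta_{m+1}\frac{X_m\cdot v_i}{|X_m|^2}+O(r_m^{-2}+m^{-1}).$$
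The term $m^{-1}$ comes from $Q$. Replacing the linear term by $b_m\cdot v_i$ has the same error, since $m^{-1/2}r_m^{-1}\le r_m^{-2}+m^{-1}$. Normalization contributes $b_m\cdot\mu_m=O(N^{-1}+M^{-2/3}r_m^{-1})$, which is also within this error. This proves (1).

For (2), multiply (1) by the second-order Taylor expansion of $f(X_m+v_i)-f(X_m)$ and average over $i$. Then use $x\cdot\nabla f=pf$. ∎

**Lemma A.2.** *Attach to the clients vectors $y_n$ of fixed dimension, with $|y_n|\le1$ and $N^{-1}\sum y_ny_n^\top\succeq cI$. There is $\lambda>0$ such that, with probability at least $1-e^{-cN}$,*
$$W_m:=N^{-1}\sum_{i\notin\mathcal M_m}y_iy_i^\top\succeq\lambda I\quad\text{for all }m\le M .$$

*Proof.* Picking $i$ lowers $\log\det W_m$ by $-\log(1-h_i)$, where $h_i=y_i^\top W_m^{-1}y_i/N$. The $h_i$ sum to the dimension. While $W_m\succeq\lambda I$, we have $h_i\le1/(\lambda N)\le1/2$, so the decrease is at most $2h_i$.

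Since $\ell_m\le K$, the conditional means of these decreases sum to at most a constant $C_1$ that does not depend on $\lambda$. By Azuma's inequality, the total decrease up to the first failure is at most $C_1+1$, except with probability $e^{-cN}$. As $W_m\preceq I$, its smallest eigenvalue is at least its determinant. So any $\lambda<e^{-C_1-1}\inf_M\det W_0$ works. ∎

### A.2 Radial Estimates

By Lemma A.2, $\Sigma_m\succeq\lambda I$ at all times, outside an exponentially unlikely event. In this subsection we modify the walk on that event. From the first failure onward, freeze the remaining pool, and draw steps from its vectors $\pm v_i$ with weights $(|X_m\pm v_i|\vee a)^{-2\beta}$.

Then (1) still holds, and so does (2) without its second term. After decreasing $\lambda$, we have $\Sigma_m\succeq\lambda I$ always. All quantities below are polynomially bounded, so the unconditional conclusions also hold for the original walk.

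Let $R_m=|\Sigma_m^{-1/2}X_m|\asymp|X_m|$. Since $\Delta\Sigma_m=O(1/N)$, we have $R_{m+1}=|\Sigma_m^{-1/2}X_{m+1}|(1+O(1/N))$. In particular, $|\Delta R_m|\le J$ for a constant $J$.

Put $\varepsilon_m=(m+1)^{-3/2}+M^{-1}$, so that $\sum_m\varepsilon_m\le C$. Apply (2) and Young's inequality $s/r\le r^{-3}+s^{3/2}$. For $p>0$ and $R_m\ge1$, this gives
$$\mathbb E_m\Delta R_m^p=\tfrac12p(p-\theta)R_m^{p-2}+O(R_m^{p-3}+\varepsilon_mR_m^p).\tag{3}$$

The walk can also leave any bounded set. For all $L,L'$ there are $k_0,c>0$ such that
$$R_m\le L\quad\Longrightarrow\quad{\Pr}_m(R_{m+k_0}>L')\ge c.\tag{4}$$
To see this, fix a unit vector $e$. While $X_m$ is bounded, $\mu_m=o(1)$ and $\langle|e\cdot v|\rangle_m\ge\lambda$. So a fraction at least $\lambda/6$ of the candidates have $e\cdot v\ge\lambda/6$. Since $\ell_m\ge1/K$, a run of $k_0$ such steps has probability at least $c$.

**Lemma A.3.** *For every $p>0$, $\mathbb Er_m^p\le C(m+1)^{p/2}$, and $\max_m|x_m|$ has bounded $p$-th moment. Moreover,*
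$$\sum_{m<M}\mathbb Er_m^s\le CM^{1+s/2}\qquad\text{whenever }s>-\min(\delta,2).\tag{5}$$

*Proof.* For even $p$, (3) gives $\mathbb E_m\Delta R_m^p\le Cr_m^{p-2}+C\varepsilon_mR_m^p$. Induction on $p$ and Gronwall's inequality give the first bound. Stopping at the first passage above $y\sqrt M$ gives $\Pr(\max_mR_m\ge y\sqrt M)\le Cy^{-p}$ for every even $p$, and hence the second bound.

For (5), let $p=s+2>\max(\theta,0)$. For large $L$, the drift of $(R_m\vee L)^p$ is at least $cR_m^s\mathbf 1_{R_m>L}-C\varepsilon_mR_m^p$. Summing bounds the contribution of $\{R_m>L\}$ by $CM^{p/2}$. By (4),
$$\Pr(R_m\le L)\le C\sum_{j=1}^{k_0}\Pr(L<R_{m+j}\le L+J)\qquad(m<M-k_0),$$
which bounds the remaining contribution. ∎

Fix a large $L$. Call a time $j$ *low* if $R_j\le L$, and let $u_j=\Pr(j\text{ is low})$. Let $\mathcal E_{j,n}$ be the event that no time in $(j,j+n]$ is low.

**Lemma A.4.** *If $\theta\ge1$ and $j$ is low, then $\Pr_j(\mathcal E_{j,n})\le Cn^{-\theta/2}$. If $\theta\ge2$, then uniformly in $m$,*
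$$\mathbb Er_m^2\asymp1+\sum_{j<m}u_j(m-j)^{\delta/2}.\tag{6}$$

*Proof.* Let $h_\pm(R)=R^\theta\pm R^{\theta-1/2}$. When $R_m>L$, (3) gives $\pm\mathbb E_m\Delta h_\pm(R_m)\le C\varepsilon_mh_\pm(R_m)$. In that case $m\ge L/J$, so $C\varepsilon_m\le1/2$. Suppose $R_i>L$, and let $\sigma\ge i$ be a stopping time no later than the next low time. Optional stopping yields
$$cR_i^\theta\le\mathbb E_iR_\sigma^\theta\le CR_i^\theta.\tag{7}$$
In particular, $\mathbb E_j[R_{j+n}^\theta;\mathcal E_{j,n}]\le C$ when $j$ is low.

*Excursion lengths.* Above $L$, the drift of $R_m^{1/2}$ is at most $-cR_m^{-3/2}+C\varepsilon_mR_m^{1/2}$. Start from $R_i>L$. Stop at time $i+n$, at the next low time, or on reaching $\sqrt n$, whichever comes first. Then
$$\mathbb E_i\Big[R_\sigma^{1/2}+\sum_{i\le m<\sigma}R_m^{-3/2}\Big]\le CR_i^{1/2}.$$
On $\mathcal E_{i,n}$ the bracket is at least $n^{1/4}$. Hence $\Pr_i(\mathcal E_{i,n})\le C(R_i/\sqrt n)^{1/2}$.

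Now let $j$ be low and $a_n=\Pr_j(\mathcal E_{j,n})$. Splitting according to whether $R_{j+n}\le\eta\sqrt n$ gives
$$a_{2n}\le C\eta^{1/2}a_n+C\eta^{-\theta}n^{-\theta/2}.$$
Choose $\eta$ with $C\eta^{1/2}\le2^{-1-\theta/2}$ and iterate. This proves $a_n\le Cn^{-\theta/2}$.

*Upper bound in (6).* For $\theta\ge2$, Hölder's inequality gives $\mathbb E_j[R_{j+n}^2;\mathcal E_{j,n}]\le Ca_n^{1-2/\theta}\le Cn^{\delta/2}$. Sum over the last low time $j\le m$.

*Lower bound in (6).* Choose $L'>L$ such that the lower bound in (7) is at least $2L^\theta$ when $R_i>L'$. Take $k_0$ from (4). If $L'<R_i\le L+k_0J$ and $n\ge1$, then
$$\mathbb E_i[R_{i+n}^\theta;\mathcal E_{i,n}]\ge L^\theta,\qquad\mathbb E_i[R_{i+n}^{\theta+2};\mathcal E_{i,n}]\le Cn .$$
The first inequality follows from (7). The second follows from (3) with $p=\theta+2$, together with (7) and Gronwall's inequality. Hölder interpolation between the powers $2$ and $\theta+2$ now gives $\mathbb E_i[R_{i+n}^2;\mathcal E_{i,n}]\ge cn^{\delta/2}$.

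For $j<m-k_0$, consider the event that $j$ is low, $R_{j+k_0}>L'$, and no time in $(j+k_0,m]$ is low. It contributes at least $cu_j(m-j)^{\delta/2}$ to $\mathbb ER_m^2$. On this event the last low time lies in $[j,j+k_0)$, so at most $k_0$ of these events occur together. The omitted values of $j$ are absorbed by the constant term in (6). ∎

### A.3 The Gibbs Laws

For an $M$-subset, write $z=X/\sqrt M$. Under $\mathsf G_0$, $z$ tends to $\mathcal N(0,(1-\rho)\Sigma)$. Denote this Gaussian density by $\varphi$.

**Lemma A.5.** *There is $r_*$ such that $\mathsf G_0(|X|\le r)\asymp(r/\sqrt M)^d$ for $r_*\le r\le\sqrt M$.*

*Proof.* Generate a uniform cohort as follows. Choose $n=\lfloor cM\rfloor$ disjoint random pairs, with $c$ small. Take one client from each pair by a fair coin, and take $M-n$ clients from outside the pairs.

Averaging over the coin of a pair $(i,j)$ gives the characteristic function a factor of modulus $|\cos(\xi\cdot(v_i-v_j)/2)|$. Removing $2n$ clients leaves a uniformly positive definite covariance. So for $|\xi|\le1$, each factor has mean at most $1-c|\xi|^2$ given the earlier pairs. Hence $|\mathbb Ee^{\mathrm i\xi\cdot X}|\le e^{-cM|\xi|^2}$ for $|\xi|\le1$.

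Let $\chi$ be a Schwartz probability density that is positive on the closed unit ball and has Fourier transform supported in that ball. Fourier inversion and dominated convergence give
$$\sup_y\big|M^{d/2}\,\mathbb E\chi(X-y)-\varphi(y/\sqrt M)\big|\to0 .$$
Thus every unit ball has probability at most $CM^{-d/2}$. It follows that, for large $r_*$, the region $|X-y|>r_*$ contributes an arbitrarily small multiple of $M^{-d/2}$ to $\mathbb E\chi(X-y)$. So each ball of radius $r_*$ with center $|y|\le\sqrt M$ has probability at least $cM^{-d/2}$. Covering and packing finish the proof. ∎

Sum over geometric shells with a large fixed ratio, and use Hoeffding's bound beyond radius $\sqrt M$. Since $Q\asymp M$, we obtain
$$\mathbb E_{\mathsf G_{2\beta}}[\mathrm{QCID}]\asymp M^{-2}\,\frac{\int_1^{\sqrt M}r^{\delta+1}\,dr}{\int_1^{\sqrt M}r^{\delta-1}\,dr}.\tag{8}$$

If $\delta>0$, Lemma A.5 also shows that $(|z|\vee aM^{-1/2})^{-4\beta}$ is bounded in $L^{1+c}(\mathsf G_0)$. Under $\mathsf G_0$, the ratio $Q/\mathbb EQ$ is bounded and tends to one in probability. Therefore
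$$\frac{d\mathsf G_{2\beta}}{d\mathsf G_0}\text{ is bounded in }L^{1+c}(\mathsf G_0),\qquad\frac{d\mathsf G_{2\beta}}{d\mathsf G_0}-\frac{\pi(z)}{\varphi(z)}\to0\text{ in probability}.\tag{9}$$
Statements (8) and (9), with Hoeffding's bound, prove Theorem 4.6 for $\mathsf G_{2\beta}$.

## B. Proof of Theorem 4.6 for Fed-CBS

### B.1 Proof of Part 1

Let $\delta>0$. If $v$ is the next selected vector, then $\Delta\Sigma_m=(\Sigma_m-vv^\top)/(N-m-1)$. This is a martingale increment of size $O(1/N)$ plus a drift of size $O(1/(Nr_m))$. By (5), $\sum_m\mathbb Er_m^{-1}=o(M)$. Hence there is $\eta_M\to0$ with
$$\Pr\big(\max_m\|\Sigma_m-\Sigma\|>\eta_M\big)\to0.\tag{10}$$

For $0<t\le1$, define the probability density
$$\pi_t(x)\propto|x|^{-4\beta}\exp\left(-\frac{x^\top\Sigma^{-1}x}{2t(1-\rho t)}\right),$$
so that $\pi_1=\pi$. We prove a weighted form of the limit theorem. The weights will be needed for total variation.

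**Lemma B.1.** *Let $\delta>0$ and $k=\lfloor tM\rfloor$. Let $\tau\le k$ be a stopping time such that $\Pr(\tau<k)\to0$ and $\|\Sigma_m-\Sigma\|\le\eta_M$ for $m<\tau$. Let $(U_m)_{m\le\tau}$ be adapted, with $0\le U_m\le C$ and $U_0$ deterministic. Write $g_m(i)$ for the value of $\Delta U_m$ when $C_{m+1}=i$.*

*Suppose either that $U\equiv1$, or that $\delta>1$ and, uniformly for $m<\tau$,*
$$\langle g_m\rangle_m=o(M^{-1}),\qquad\langle g_mv\rangle_m=o(M^{-1/2}),\qquad\langle g_m^2\rangle_m\le\frac{\log M}{M}.\tag{11}$$
*Then $\mathbb E[U_\tau h(x_\tau)]-U_0\int h\,\pi_t\to0$ for every bounded continuous $h$.*

*Proof.* **Test functions.** Write $x=\Sigma^{1/2}\varrho\,\omega$, with $\varrho>0$ and $\omega\in\mathbb S^{d-1}$. Put $W(\omega)=|\Sigma^{1/2}\omega|^{-4\beta}$. In these coordinates,
$$2\mathcal L_\Sigma=\partial_\varrho^2+\frac{\delta-1}{\varrho}\partial_\varrho+\frac1{\varrho^2}\mathcal A,\qquad\mathcal A=W^{-1}\operatorname{div}_{\mathbb S}(W\nabla_{\mathbb S}).$$
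The operator $\mathcal A$ is elliptic and self-adjoint in $L^2(W\,d\omega)$. It has smooth orthogonal eigenfunctions $Y_j$, with eigenvalues $-\nu_j$, whose span is dense in $C(\mathbb S^{d-1})$. Since $d\ge2$, the sphere is connected. So we may take $Y_0=1$, and $\nu_j>0$ for $j\ge1$.

Let $p_0=0$. For $j\ge1$, let $p_j>\max(\theta,0)$ solve $p_j(p_j-\theta)=\nu_j$. For integers $n\ge0$, set $p=p_j+2n$ and $f_{j,n}=\varrho^pY_j(\omega)$. Then
$$\mathcal L_\Sigma f_{j,n}=c_{j,n}f_{j,n-1},\qquad c_{j,n}=\tfrac12\big(p(p-\theta)-\nu_j\big),\qquad c_{j,0}=0 .$$
Apart from $f_{0,0}=1$, each of these functions has degree $p>\max(\theta,0)$.

**Error terms.** Let $f=f_{j,n}$. We have
$$\mathbb E_m\Delta\big(U_mf(X_m)\big)=U_m\mathbb E_m\Delta f(X_m)+\langle g_m\ell_mf(X_m+v)\rangle_m.\tag{12}$$
Call a term *negligible* if its absolute values, summed over $m<\tau$, have expectation $o(M^{p/2})$.

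The first term of (12) vanishes if $p=0$. Otherwise, apply (2), replace $\Sigma_m$ by $\Sigma$, and drop the indicator. The total error is at most a constant times
$$r_m^{p-3}+\eta_Mr_m^{p-2}+M^{-2/3}r_m^{p-1}+(m+1)^{-3/2}r_m^p .$$
Bound (5) applies to every $s\ge p-2-c$, for some small $c>0$. This makes the first three terms negligible. The moment bound in Lemma A.3 handles the fourth.

The second term of (12) vanishes if $U\equiv1$. Otherwise, (1) gives
$$\ell_m(i)f(X_m+v_i)=f(X_m)+e_m\cdot v_i+O\big(r_m^{p-2}+r_m^p/(m+1)\big)$$
for a vector $e_m=O(r_m^{p-1})$. By (11), the second term is therefore
$$o(M^{-1})\,r_m^p+o(M^{-1/2})\,r_m^{p-1}+O\Big(\sqrt{\tfrac{\log M}{M}}\Big)\big(r_m^{p-2}+r_m^p/(m+1)\big).$$
Because $\delta>1$, bound (5) applies to every $s\ge p-1-c$, even when $p=0$. With the moment bound, this shows that the term is negligible. This step is where the threshold $\delta>1$ enters.

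**Moments.** Let $\Phi_{j,n}(m)=\mathbb E[U_{m\wedge\tau}f_{j,n}(x_{m\wedge\tau})]$. By Lemma A.3, these numbers are bounded, and the event $\{\tau<k\}$ contributes $o(1)$ to them. Summing (12) gives, uniformly for $m\le k$,
$$\Phi_{j,n}(m)=\Phi_{j,n}(0)+\frac1M\sum_{i<m}\Big(c_{j,n}\Phi_{j,n-1}(i)-\frac{p\rho}{1-\rho i/M}\Phi_{j,n}(i)\Big)+o(1).$$
Pass to a subsequence on which $U_0\to u$. Gronwall's inequality and induction on $n$ give
$$\Phi_{j,n}(k)\to0\quad(j\ge1),\qquad\Phi_{0,n}(k)\to u\,\big(t(1-\rho t)\big)^n\prod_{i<n}(\delta+2i).$$

**Identification.** The measures $\mathbb E[U_\tau;x_\tau\in\cdot\,]$ have bounded moments of all orders. Let $\nu$ be a subsequential weak limit. The case $u=0$ is immediate, so suppose $u>0$.

The moments with $j=0$ show that $\varrho^2$ has the law $t(1-\rho t)\chi^2_\delta$ under $\nu/u$. In particular, there is no atom at the origin. For $j\ge1$, the conditional mean of $Y_j(\omega)$ given $\varrho$ is orthogonal to all polynomials in $\varrho^2$. Polynomials are dense in $L^2$ of a gamma law, so this conditional mean is zero. Thus $\omega$ is independent of $\varrho$ and has density proportional to $W$. This says that $\nu=u\pi_t$. ∎

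Take $U\equiv1$ and $t=1$, and stop at the first violation of the bound in (10), or at $M$. Lemma B.1 gives convergence in distribution. Lemma A.3 gives convergence of moments. ∎

### B.2 Proof of Part 2

The case $\delta>0$ follows from Part 1. In the other cases it suffices to estimate $\mathbb Er_M^2$. Indeed, when $\Sigma_{M-1}\succeq\lambda I$, the last step has conditional variance at least $\lambda/K$ in a direction orthogonal to $\mu_{M-1}$. Hence $\mathbb E|X_M|^2\ge c$, and $\mathbb E[\mathrm{QCID}]\asymp M^{-2}\mathbb Er_M^2$. We work with the modified walk of Section A.2.

**Case $\delta<0$.** Since $u_j\le1$, (6) gives
$$A_M:=\max_m\mathbb Er_m^2\le C\sum_{n=1}^Mn^{\delta/2}.$$
This proves the three upper bounds, and it settles the case $\delta<-2$.

By (3), $\mathbb E_m\Delta R_m^2\le\delta/2+C\mathbf 1_{m\text{ low}}+C\varepsilon_mR_m^2$. So over any $n$ consecutive times, $\sum u_j\ge cn-CA_M$. We insert this in (6).

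- If $-2<\delta<0$, then $A_M=o(M)$. Taking $n=M$ gives $\mathbb Er_M^2\ge cM^{1+\delta/2}$.
- If $\delta=-2$, then $A_M=O(\log M)$. Each dyadic block $n<M-j\le2n$ with $\sqrt M\le n\le M/2$ contributes at least $c$. Thus $\mathbb Er_M^2\ge c\log M$.

**Case $\delta=0$.** By (6), $\max_m\mathbb Er_m^2\asymp\mathbb Er_M^2\asymp\Lambda$, where $\Lambda=\sum_{j<M}u_j$. Let $F_m=R_m^2\log(R_m\vee1)$. Its drift is $O(1)$ at low times. At other times, the Taylor expansion used for (3) gives
$$\mathbb E_m\Delta F_m=1+O(R_m^{-1}\log R_m+\varepsilon_mF_m).$$
Gronwall's inequality gives $\mathbb EF_M\le CM$. Since $F_M\ge\frac14(\log M)(R_M^2-\sqrt M)$, we get $\Lambda\le CM/\log M$.

Summing the lower bound on the drift gives $M/2\le C\Lambda+C\max_m\mathbb EF_m$. The right side is at most $C\Lambda\log M$, because $R_m\le CM$. Therefore $\Lambda\asymp M/\log M$. ∎

## C. Proof of Theorem 4.4

Here $\delta>1$. Fix $t\in(0,1)$ and let $k=\lfloor tM\rfloor$. A *uniform completion* of $\mathcal M_m$ adds $M-m$ uniformly chosen unselected clients. Let $T_k$ be a uniform completion of $\mathcal M_k$.

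We first turn an arbitrary test on cohorts into a weight satisfying (11). This lets us compare $T_k$ with $\mathsf G_{2\beta}$. We then compare $T_k$ with $\mathcal M_M$.

**Step 1: the weight.** For $0\le s\le t$, let $\kappa_s=(1-\rho)/(1-\rho s)$. Let $\varphi_s(x,z)$ be the Gaussian density in $z$ with mean $\kappa_sx$ and covariance $(1-s)\kappa_s\Sigma$. Thus $\varphi_0(0,\cdot)=\varphi$. Put $H(s,x,z)=1/\varphi_s(x,z)$. Direct differentiation, with gradients taken in $x$, gives
$$\partial_sH+\frac{z-x}{1-s}\cdot\nabla H+\tfrac12\operatorname{tr}(\Sigma\nabla^2H)=0,\tag{13}$$
$$\frac{z-x}{1-s}H+\Sigma\nabla H=-\frac{\rho x}{1-\rho s}H.\tag{14}$$

Fix $A<\infty$. Let $\psi$ be any function from $M$-subsets to $[0,1]$ that vanishes when $|z|>A$. It may depend on $M$. Write $\widetilde{\mathbb E}$ for expectation over a uniform completion $T$ of $\mathcal M_m$, and define
$$U_m=\widetilde{\mathbb E}\big[\psi(T)\,H(m/M,x_m,z(T))\big],\qquad m\le k .$$

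Call a state *good* if $|x_m|\le D$ and $\|\Sigma_m-\Sigma\|\le\eta_M$. For now, $D$ is fixed. Consider any sequence of good states, or of their immediate successors, with $m/M\to s$ and $x_m\to x$. By the central limit theorem, $z(T)$ tends to the law $\varphi_s(x,\cdot)$. By compactness, uniformly over these states and over $\psi$,
$$0\le U_m\le\operatorname{vol}\{|z|\le A\}+o(1).\tag{15}$$

**Step 2: verification of (11).** Consider a good state with $m<k$, and write $s=m/M$ and $x=x_m$. Choosing a uniform next client $i$ and then completing uniformly is the same as choosing $T$ first and then a uniform $i\in T\setminus\mathcal M_m$. So for any function $h$ on the unselected clients,
$$\langle h\,(U_m+g_m)\rangle_m=\widetilde{\mathbb E}\Big[\psi(T)\operatorname*{avg}_{i\in T\setminus\mathcal M_m}h(i)\,H\big(s+\tfrac1M,\;x+\tfrac{v_i}{\sqrt M},\;z\big)\Big].\tag{16}$$
The inner average satisfies
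$$\operatorname{avg}v_i=\frac{z-x}{(1-s)\sqrt M},\qquad\widetilde{\mathbb E}\big\|\operatorname{avg}v_iv_i^\top-\Sigma\big\|\le\eta_M+O(M^{-1/2}).$$
The function $H$ is smooth on the compact set involved. We expand it in (16) for three choices of $h$.

- For $h=1$, the terms of order $1/M$ cancel by (13). Hence $\langle g_m\rangle_m=o(1/M)$.
- For $h=v$, (14) shows that the right side is $-M^{-1/2}\frac{\rho x}{1-\rho s}U_m+o(M^{-1/2})$. This equals $\mu_mU_m+o(M^{-1/2})$. Hence $\langle g_mv\rangle_m=o(M^{-1/2})$.
- For any $h$ with $\langle h\rangle_m=0$ and $\langle h^2\rangle_m=1$, we have $\widetilde{\mathbb E}|\operatorname{avg}h|\le(M-m)^{-1/2}$ and $\widetilde{\mathbb E}\operatorname{avg}|h|\le1$. The value of $H$ in (16) is $H(s,x,z)+O(M^{-1/2})$, so $\langle hg_m\rangle_m=O(M^{-1/2})$. By duality and the first case, $\langle g_m^2\rangle_m=O(1/M)$.

For each fixed $D$, these estimates are uniform in $\psi$. We can therefore let $D=D_M\to\infty$ so slowly that (11) and (15) remain true. Let $\tau$ be the minimum of $k$ and the first time at which the state is not good. By (10) and Lemma A.3, $\Pr(\tau<k)\to0$. So Lemma B.1 applies.

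**Step 3: removing $H$.** Let $\widetilde\pi_t(z)=\int\pi_t(x)\varphi_t(x,z)\,dx$. Given $\eta>0$, partition $\{|z|\le A\}$ into finitely many cells, with a point $z_j$ in cell $j$, such that
$$\sup_x|\varphi_t(x,z)-\varphi_t(x,z_j)|\le\eta\quad\text{for all }z\text{ in cell }j.$$
Let $U^j$ be the weight built from $\psi$ restricted to cell $j$. Write $\psi=\psi H\varphi_{k/M}$, and note that $\varphi_{k/M}\to\varphi_t$ uniformly in $x$ and $|z|\le A$. By (15) and Lemma B.1,
$$\begin{aligned}\mathbb E\psi(T_k)&=\sum_j\mathbb E\big[U^j_\tau\,\varphi_t(x_\tau,z_j)\big]+O_A(\eta)+o(1)\\&=\sum_jU_0^j\,\widetilde\pi_t(z_j)+O_A(\eta)+o(1)\\&=\mathbb E_{\mathsf G_0}\Big[\psi\,\frac{\widetilde\pi_t(z)}{\varphi(z)}\Big]+O_A(\eta)+o(1).\end{aligned}$$
Let $\eta\to0$. By (9) and the central limit theorem,
$$\limsup_M\big|\mathbb E\psi(T_k)-\mathbb E_{\mathsf G_{2\beta}}\psi\big|\le\|\widetilde\pi_t-\pi\|_1 .$$
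Choose $\psi$ to be the indicator of the cohorts with $|z|\le A$ that have more mass under $\mathsf G_{2\beta}$ than under the law of $T_k$. Letting $A\to\infty$ gives
$$\limsup_Md_{\rm TV}(\operatorname{Law}(T_k),\mathsf G_{2\beta})\le\|\widetilde\pi_t-\pi\|_1.\tag{17}$$
The density $\widetilde\pi_t$ is a dilation of $\pi$ convolved with a Gaussian. As $t\to1$, the dilation factor tends to one and the covariance tends to zero. So the right side of (17) tends to zero.

**Step 4: the last picks.** Let $\zeta$ be the first $m\ge k$ with $|x_m|\le\eta$. The *reference* process follows Fed-CBS until time $k$ and then picks uniformly, so it outputs $T_k$. The *hybrid* process follows Fed-CBS until time $\zeta$ and then picks uniformly.

Since $|\ell_m-1|\le C/r_m$, the relative entropy of the hybrid with respect to the reference is at most $C(M-k)/(\eta^2M)$. By Pinsker's inequality, their total variation distance is at most $C\sqrt{1-t}/\eta+o(1)$.

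Under the reference process, $(\mu_m)_{m\ge k}$ is a martingale with increments $O(1/N)$, so $\mathbb E|\mu_m|^2\le C/M$. Split $X_m-X_k$ into its drift and martingale parts. Doob's inequality gives $\mathbb E\max_{m\ge k}|x_m-x_k|\le C\sqrt{1-t}+o(1)$. By Lemma B.1 with $U\equiv1$, $x_k$ tends to the law $\pi_t$. Hence the reference probability of $\{\zeta\le M\}$ is at most
$$\pi_t(|x|\le2\eta)+C\sqrt{1-t}/\eta+o(1).$$
The Pinsker bound transfers this estimate to the hybrid, with a larger $C$. The hybrid can be coupled to agree with Fed-CBS unless $\zeta\le M$. Therefore
$$\limsup_Md_{\rm TV}(\mathsf P_\beta,\operatorname{Law}(T_k))\le\pi_t(|x|\le2\eta)+C\sqrt{1-t}/\eta,$$
where $C$ does not depend on $t$ or $\eta$. Combine this with (17). Let $t\to1$ and then $\eta\to0$. ∎

## D. Proof of Theorem 4.5

Here $\theta\ge1$. Let $\mathcal Z=\{n:v_n=0\}$, and let $\phi_m$ be the fraction of unselected clients that lie in $\mathcal Z$. We use the following statistic of the cohort:
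$$\Xi=\frac N{N-M}\big(|\mathcal M_M\cap\mathcal Z|-M\phi_0\big)=N(\phi_0-\phi_M)=\sum_{m<M}\frac N{N-m-1}\big(\mathbf 1_{C_{m+1}\in\mathcal Z}-\phi_m\big).$$

**Step 1: an entropy lower bound.** Let $E(x)=\log(|x|\vee a)$. There is a bounded positive number $w_m$, determined by the first $m$ picks, such that every candidate $i$ satisfies
$$\log\ell_m(i)=\log w_m-2\beta_{m+1}\big(E(X_m+v_i)-E(X_m)\big)+O(1/(m+1)).$$
Apply this first to $i\in\mathcal Z$ and then to $i=C_{m+1}$. Since $w_m-1\ge\log w_m$, we get
$${\Pr}_m(C_{m+1}\in\mathcal Z)-\phi_m\ge\phi_m\big(\log\ell_m(C_{m+1})+2\beta_{m+1}\Delta E(X_m)\big)-\frac C{m+1}.$$

Put $c_m=\phi_mN/(N-m-1)$. The sequence $\beta_{m+1}c_m$ is bounded and has bounded total variation, because $\beta_m$ is monotone and $\Delta c_m=O(1/N)$. Also $|E(X_m)|\le C\log M$. So, by summation by parts, the terms involving $\Delta E$ total $O(\log M)$.

The conditional mean of $\log\ell_m(C_{m+1})$ is $\langle\ell_m\log\ell_m\rangle_m\ge0$. Collecting the martingale terms in $\mathcal R$, we obtain
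$$\Xi\ge\mathcal R+\sum_{m<M}c_m\langle\ell_m\log\ell_m\rangle_m-C\log M,\qquad\mathbb E\mathcal R=0,\quad\mathbb E\mathcal R^2\le CM.\tag{18}$$

**Step 2: visits near the origin.** Apply Lemma A.2 to the vectors $v_n$ and to the scalars $\mathbf 1_{n\in\mathcal Z}$. With probability tending to one, $\Sigma_m\succeq\lambda I$ and $c_m\ge c$ at all times.

Let $V$ count the times $m<M$ with $R_m\in(L-J,L]$. For large $L$, (1) gives $\langle(\ell_m-1)^2\rangle_m\ge c$ at every such time beyond a fixed index. Since $\ell_m\le K$, we have $\langle\ell_m\log\ell_m\rangle_m\ge\langle(\ell_m-1)^2\rangle_m/(2K)$. So (18) gives, with probability tending to one,
$$\Xi\ge\mathcal R+cV-C\log M.\tag{19}$$

We estimate $V$ using the modified walk. It cannot jump across the window $(L-J,L]$. The gap before the first visit, or between two visits, is thus a stay below the window or an excursion above it. By (4) and Lemma A.4, each gap has conditional tail at most $Cn^{-\theta/2}$.

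Let $\theta'=\min(\theta,3/2)$. Each gap, truncated at time $M$, has mean at most $CM^{1-\theta'/2}$. If $V<y$, the first $\lceil y\rceil$ gaps add up to $M$. Markov's inequality gives
$$\Pr(V<y)\le CyM^{-\theta'/2}\qquad(y\ge1).\tag{20}$$

**Step 3: above the threshold.** Here $\theta'>1$. By (19) and (20), $\mathsf P_\beta(\Xi>\sqrt M\log M)\to1$. On the other hand, $d\mathsf G_\gamma/d\mathsf G_0\le CM^{2\gamma}$. Hoeffding's bound then gives
$$\mathsf G_\gamma(\Xi>\sqrt M\log M)\le CM^{2\gamma}e^{-c\log^2M}\to0 .$$
This proves Part 2.

**Step 4: at the threshold.** Here $\theta=\delta=1$. The pool covariance between $v_n$ and $\mathbf 1_{n\in\mathcal Z}$ tends to zero. So under $\mathsf G_0$, the variables $z$ and $\Xi/\sqrt M$ tend jointly to independent centered Gaussians. By (9), $\Xi/\sqrt M$ has the same centered limit under $\mathsf G_{2\beta}$.

Suppose the total variation distance tends to zero along a subsequence. Then $\Xi/\sqrt M$ has that limit under $\mathsf P_\beta$ too. Pass to a joint subsequential limit of
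$$\Xi/\sqrt M,\qquad\mathcal R/\sqrt M,\qquad\min(V/\sqrt M,1).$$
The second limit has mean zero, by uniform integrability. The third has positive mean, by (20). By (19), the first then has positive mean, which is a contradiction. ∎

## E. Proof of Proposition 4.7

We have $\Sigma_m\succeq\Sigma_0-(M/N)I\succeq\lambda I$ deterministically, for some $\lambda>0$. Suppose $r=|X_m|$ is large, and put $e=X_m/r$. Fix a small $\eta\le\min(c_0,1/2)$. Since $r\le m$, we have $\beta_{m+1}\ge\eta r$.

The conditional mean of $|X_{m+1}|$ is nonincreasing in the exponent. So we may replace $\beta_{m+1}$ by $\eta r$ to bound it above. The weights are then proportional to $\exp(-2\eta\,e\cdot v_i)(1+O(1/r))$. With $y=e\cdot\mu_m$, this gives
$$\mathbb E_m\Delta|X_m|\le y+2\eta y^2-2\eta\lambda+O(\eta^2+1/r).$$
Since $-1\le y\le o(1)$, we have $y+2\eta y^2\le o(1)$. For small $\eta$, the drift is therefore at most $-\eta\lambda$ outside a fixed ball.

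The increments are bounded by one. So for small $c>0$ there is $c'>0$ with
$$\mathbb E_me^{c|X_{m+1}|}\le(1-c')e^{c|X_m|}+C .$$
Hence $\mathbb E|X_M|^2\le C$, and $\mathbb E[\mathrm{QCID}]=O(M^{-2})$. ∎
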